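# The Age of Information in Discrete Time: A Counting Proof of the General Distribution Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the age of information (AoI) on a slotted source-destination link. A theorem of Kosta, Pappas, Ephremides, and Angelakis expresses the long-run distribution of the AoI through those of the system time and the peak age of information (PAoI). It holds on every sample path for which the latter two distributions and the reception rate exist. We prove this theorem under the same assumptions by counting the entries of two lists that differ only at the reception slots. The proof needs no decomposition into cycles and no auxiliary result. We also show that the existence of the reception rate cannot be dropped, and we recover the z-transform of the AoI for stationary ergodic queues.

**Index terms:** Age of information, peak age, discrete time systems, sample-path analysis, rate conservation.

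## I. Introduction

A destination that monitors a remote source acts on the last status update it has received. The age of information (AoI) is the time since that update was generated [1], and the peak age of information (PAoI) is the value that the age reaches when the next update arrives [2]. System times and peaks are attached to individual packets, so their distributions are often easier to find than that of the AoI. This motivates a general relation among the three.

In [3], Inoue, Masuyama, Takine, and Tanaka establish such a relation for continuous time sample paths. Its discrete time counterpart is the main result of Kosta, Pappas, Ephremides, and Angelakis [4, Theorem 1]. Both proofs cut the path into cycles between receptions, evaluate the contribution of each cycle, and discard the pieces at the two ends. The same decomposition is used in [5] for the AoI violation probability. For stationary systems, the passage from cycles to time averages is made by Palm inversion in [6], [7], and a stationary cycle formula is recently applied to slotted finite-buffer queues in [8].

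A second line of work relies on balance arguments. These include the level-crossing method of Brill and Posner [9] and the rate conservation law, which is surveyed by Miyazawa in [10] and treated on sample paths in [11], [12]. In [13], level crossings yield the time-average distributions of the excess, the age, and the spread. Within the AoI literature, the authors of [14, Lemmas 1 and 2] consider slotted links whose age resets to one. They obtain a conservation law for the sum of the peaks and express the mean AoI through their squares.

### A. Contributions

We give a proof of [4, Theorem 1] that consists of one exact counting identity and an induction on the age threshold. As in [4], the path is deterministic, and we assume only that the reception rate and the frequency distributions of the system time and the PAoI exist.

The formula is due to [3], [4], and the principle behind the identity is classical: it is rate conservation [10], [11] applied to the indicator that the age is at most a threshold. Our contribution is the observation that in slotted time this identity can be read directly from the definitions and gives the whole theorem, including the existence of the limit. We are not aware of an earlier proof of the theorem in this form.

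## II. The AoI Sample Path in Slotted Time

We use the model of [4]. Updates are received at an infinite sequence of integer times $0=t'_0<t'_1<t'_2<\cdots$, and $T_n\geq 0$ is the age just after reception $n$. The number of receptions in slots $1,\dots,\tau$ is $N(\tau)=\max\{n:t'_n\leq\tau\}$, and it tends to infinity with $\tau$. For $n\geq1$, the AoI and the PAoI are

$$
\Delta_t=T_{n-1}+(t-t'_{n-1}),\qquad t'_{n-1}\leq t<t'_n, \tag{1}
$$

$$
A_n=T_{n-1}+(t'_n-t'_{n-1}). \tag{2}
$$

Thus $\Delta_{t-1}+1$ equals $\Delta_t$ if nothing is received in slot $t$, and it equals $A_n$ if $t=t'_n$. Table I shows an example.

| $t$ | 1 | **2** | 3 | 4 | **5** | 6 | 7 | 8 | **9** |
|---|---|---|---|---|---|---|---|---|---|
| $\Delta_t$ | 2 | $T_1=1$ | 2 | 3 | $T_2=2$ | 3 | 4 | 5 | $T_3=5$ |
| $\Delta_{t-1}+1$ | 2 | $A_1=3$ | 2 | 3 | $A_2=4$ | 3 | 4 | 5 | $A_3=6$ |

*Table I: A sample path with $T_0=1$ and receptions in slots 2, 5, and 9.*

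### A. Main Result

Fix a sample path. Its asymptotic frequency distributions and its reception rate are the following limits, whenever they exist:

$$
\Delta^\dagger(x)=\lim_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau}\mathbf 1_{\{\Delta_t\leq x\}}, \tag{3}
$$

$$
A^\dagger(x)=\lim_{N\to\infty}\frac1N\sum_{n=1}^{N}\mathbf 1_{\{A_n\leq x\}},\qquad
T^\dagger(x)=\lim_{N\to\infty}\frac1N\sum_{n=1}^{N}\mathbf 1_{\{T_n\leq x\}}, \tag{4}
$$

$$
\lambda^\dagger=\lim_{\tau\to\infty}\frac{N(\tau)}{\tau}. \tag{5}
$$

**Theorem 1** ([4, Theorem 1]). *Suppose that the rate (5) exists and that the limits (4) exist for every integer $x\geq0$. Then, for every integer $x\geq 0$, the limit (3) exists and*

$$
\Delta^\dagger(x)=\lambda^\dagger\sum_{u=0}^{x}\big(T^\dagger(u)-A^\dagger(u)\big). \tag{6}
$$

*Proof:* By (1) and (2), the lists

$$
\Delta_1,\ \dots,\ \Delta_\tau\qquad\text{and}\qquad \Delta_0+1,\ \dots,\ \Delta_{\tau-1}+1
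$$

agree except at the positions $t'_n$, where the first has $T_n$ and the second has $A_n$. Counting the entries that are at most $x$ in each list gives

$$
\sum_{t=1}^{\tau}\mathbf 1_{\{\Delta_t\leq x\}}-\sum_{t=0}^{\tau-1}\mathbf 1_{\{\Delta_t\leq x-1\}}
=\sum_{n=1}^{N(\tau)}\big(\mathbf 1_{\{T_n\leq x\}}-\mathbf 1_{\{A_n\leq x\}}\big). \tag{7}
$$

Divide by $\tau$ and let $\tau\to\infty$. The right side becomes $N(\tau)/\tau$ times an average over $N(\tau)$ receptions, so it converges by (4) and (5). Each sum on the left is a sum as in (3), less one term of size at most 1. Hence, if $\Delta^\dagger(x-1)$ exists, then so does $\Delta^\dagger(x)$, and

$$
\Delta^\dagger(x)-\Delta^\dagger(x-1)=\lambda^\dagger\big(T^\dagger(x)-A^\dagger(x)\big). \tag{8}
$$

Ages are non-negative, so $\Delta^\dagger(-1)=0$, and (6) follows by induction on $x$. ∎

**Remark.** Theorem 1 covers the full statement in [4].

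*(i)* In [4], a rate $0<\lambda^\dagger<\infty$ is introduced just before the theorem, by (5) or equivalently by $t'_n/n\to1/\lambda^\dagger$. The second form implies (5), as one sees on dividing

$$
t'_{N(\tau)}\leq\tau<t'_{N(\tau)+1} \tag{9}
$$

by $N(\tau)$. Theorem 1 also allows $\lambda^\dagger=0$.

*(ii)* When ages are whole numbers of slots, a real threshold $x$ is the same as $\lfloor x\rfloor$. The proof does not require integer marks $T_n$, however. For real marks and real $x\geq0$, it gives (6) with $u$ running over $x,x-1,\dots,x-\lfloor x\rfloor$, provided that the limits (4) exist at these points.

### B. Comparison with the Cycle Decomposition

The proofs in [3, Lemma 7] and [4, Appendix A] are also elementary. Before they average over receptions, as we do in (8), they need four steps:

1. Split the horizon into complete cycles and two end pieces.
2. In each cycle, change the variable from time to age.
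3. Rewrite the result as a sum or integral over the levels below $x$, and interchange it with the sum over cycles.
4. Show that the end pieces are negligible. In [3] this uses the sample-path renewal lemma [12, Lemma 1.1].

Identity (7) replaces the first three steps with a comparison of two lists. It is exact for every horizon, whether or not the horizon ends at a reception, so the fourth step reduces to the omission of a single summand. The saving comes from a different pairing. A cycle joins $T_{n-1}$ to $A_n$, and the whole interval between them has to be accounted for. In (7), $A_n$ is paired with $T_n$, which belongs to the same slot.

The stationary cycle formulas in [6]–[8] are short once the relation between packet averages and time averages is available. That relation is the substance of Theorem 1, and its stationary version does not apply to an arbitrary deterministic path.

### C. The Role of the Reception Rate

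The wording of [4, Theorem 1] leaves the existence of $\lambda^\dagger$ implicit. The next result shows that it has to be assumed.

**Proposition 1.** *Suppose that the limits (4) exist for every integer $x\geq0$, and let $G(x)=\sum_{u=0}^{x}(T^\dagger(u)-A^\dagger(u))$. At any integer $x\geq 0$ with $G(x)\neq0$, the limit (3) exists if and only if the rate (5) exists. Moreover, there is such a path with $G(1)\neq0$ on which the rate does not exist.*

*Proof:* See Appendix A. ∎

## III. The Case of a Stationary Queue

Now let the path be random. Update $n$ is generated at the integer time $t_n=t'_n-T_n$, so that $T_n$ is its system time. We ignore dropped and obsolete packets, so the interarrival times $Y_n=t_n-t_{n-1}$ are non-negative. By (2), $A_n=Y_n+T_n$.

Let $T(x)$ and $A(x)$ be the distribution functions of $T_1$ and $A_1$, and let $T^*(z)=\mathbb E[z^{T_1}]$ and $A^*(z)=\mathbb E[z^{A_1}]$. As in [4], the stationary distribution of the AoI is understood as a time average. We write $P_\Delta(x)$ for the long-run fraction of slots with $\Delta_t=x$.

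**Theorem 2.** *Suppose that $\{(T_{n-1},Y_n),\,n\geq1\}$ is stationary and ergodic, with $\mathbb E[Y_1]=1/\lambda\in(0,\infty)$. Then, with probability one, $P_\Delta$ exists and is a probability mass function. For integers $x\geq0$ and $|z|<1$,*

$$
P_\Delta(x)=\lambda\big(T(x)-A(x)\big),\qquad
\sum_{x=0}^{\infty}P_\Delta(x)z^x=\lambda\,\frac{T^*(z)-A^*(z)}{1-z}. \tag{10}
$$

*Proof:* See Appendix B. ∎

**Remark.** The transform in [4, Theorem 2] is $z$ times the one in (10), because of the one-slot shift made in [4, Appendix B]. It is therefore the transform of $\Delta_t+1$, the age at the end of slot $t$. For example, suppose that an update with $T_n=1$ is received in every slot. Then $\Delta_t=1$, $A_n=2$, and $\lambda=1$, so (10) gives $z$, while the end-of-slot convention gives $z^2$.

## IV. Final Remarks

We have derived the general formula for the discrete time AoI distribution from one observation: moving the age sequence forward by one slot and adding one changes nothing, except that each system time is replaced by the corresponding peak. This proves the formula on every path that has a reception rate and frequency distributions of the system time and the PAoI. Probability enters only when these assumptions are verified for a particular system. The closed-form results of [4] for specific queue disciplines require separate calculations, which we have not revisited.

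## Appendix A: Proof of Proposition 1

Divide (7) by $N(\tau)$ instead of $\tau$. Since $N(\tau)\to\infty$, the induction in the proof of Theorem 1 gives

$$
\frac1{N(\tau)}\sum_{t=0}^{\tau}\mathbf 1_{\{\Delta_t\leq x\}}\longrightarrow G(x), \tag{11}
$$

with no assumption on the rate. The average in (3) is $N(\tau)/\tau$ times the left side of (11). When $G(x)\neq0$, it therefore converges if and only if $N(\tau)/\tau$ does.

For the example, take $T_n=1$ for all $n$, and let the positive reception times be the integers in $\bigcup_{k\geq0}[4^k,2\cdot4^k)$. All but $O(\log N)$ of the first $N$ peaks equal 2. Hence $T^\dagger(x)=\mathbf 1_{\{x\geq1\}}$, $A^\dagger(x)=\mathbf 1_{\{x\geq2\}}$, and $G(1)=1$. However,

$$
N(2\cdot4^k-1)=N(4^{k+1}-1)=\frac{4^{k+1}-1}{3},
$$

so $N(\tau)/\tau$ tends to $2/3$ along one subsequence and to $1/3$ along another.

## Appendix B: Proof of Theorem 2

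We use the pointwise ergodic theorem in the following form: the averages of a non-negative, stationary, ergodic sequence converge almost surely to its mean, whether finite or infinite.

The variables $T_n$, $A_n=Y_n+T_n$, and $X_n=t'_n-t'_{n-1}=Y_n+T_n-T_{n-1}$ are fixed functions of two consecutive terms of the given sequence. They are therefore stationary and ergodic. Hence, almost surely, $T^\dagger(x)=T(x)$ and $A^\dagger(x)=A(x)$ for all integers $x\geq0$, and

$$
\frac{t_n}{n}\to\frac1\lambda,\qquad \frac{t'_n}{n}\to\mathbb E[X_1].
$$

The difference of these two ratios is $T_n/n$, which tends to zero in probability by stationarity. Thus $\mathbb E[X_1]=1/\lambda$, and (9) gives $\lambda^\dagger=\lambda$. Ages are integers here, so (8) is the first equation in (10).

Since $T_0$ has the law of $T_1$ and $A_1=T_0+X_1$, the total mass is

$$
\lambda\sum_{x=0}^\infty\Pr(T_0\leq x<A_1)=\lambda\,\mathbb E[X_1]=1.
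$$

Finally, for $|z|<1$,

$$
\sum_{x=0}^\infty T(x)z^x=\mathbb E\Big[\sum_{x\geq T_1}z^x\Big]=\frac{T^*(z)}{1-z},
$$

and the same holds for $A$. Subtracting gives the second equation in (10).
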